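# A Short Proof of Coverage for Confidence Sets for Group Membership

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dzemski and Okui (2018) propose three joint confidence sets for latent group memberships in a panel, called SNS, MAX and QLR, and bound their coverage errors. We derive all three bounds from one short argument that rests on two lemmas, both proved here. It needs no high-dimensional central limit theorem, simultaneous anti-concentration inequality or self-normalized moderate deviation theorem. The setting is theirs: a fixed number of groups, observations that are independent over time, moment bounds, a sufficiently accurate coefficient estimator and, for MAX and QLR, nonsingular within-unit correlation matrices. We correct two slips in their printed assumptions, without which the statements fail. The argument also improves the rates for MAX and QLR and removes the assumption of cross-sectional independence for QLR.

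*Keywords:* Panel data, grouped heterogeneity, confidence set, Bonferroni correction, Lindeberg method, moderate deviations

*JEL codes:* C12, C23, C38

## 1. Introduction

In a grouped panel model, each of $N$ units follows one of finitely many regression curves, and the researcher must infer which one from $T$ observations on that unit. Dzemski and Okui (2018), henceforth DO, measure the uncertainty of this classification by a joint confidence set. They test each possible membership of each unit at level $\alpha/N$ and keep the memberships that are not rejected. Their main result, stated for three different tests as their Theorems 2–4, is that the set covers the true memberships with probability at least $1-\alpha$, up to an explicit error.

The proofs in DO draw on more than twenty supporting lemmas. The SNS case rests on a moderate deviation theorem for self-normalized sums. The MAX and QLR cases approximate the joint law of all $N$ statistics. Each has its own high-dimensional central limit theorem (CLT), anti-concentration inequality and analysis of quantiles.

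We avoid the joint law. It is enough to show that, outside one exceptional event, each unit rejects its true group with probability at most $(1+o(1))\alpha/N$. This is a problem in fixed dimension, and three observations solve it.

First, all three tests compare a convex, positively homogeneous function with a critical value. Homogeneity controls the Gaussian mass near the critical value. Convexity controls the effect of enlarging the covariance matrix.

Second, Lindeberg's replacement method gives a relative error if each replacement is charged to a weight concentrated near the boundary of the rejection region. The same replacement inequality controls the weight itself.

Third, the sample second-moment matrix can be appended to the sum as extra coordinates. Studentization and estimated critical values then need no separate limit theory.

We work under DO's assumptions, including independence over time, with the two corrections described in Remark 1. We do not treat their results on the conservativeness of the Bonferroni correction, on unit selection or on coefficient estimation.

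Section 2 reviews earlier work. Sections 3 and 4 recall the model and the procedures, and Section 5 states the results. The proofs are in the Appendix.

## 2. Related Literature

The closest work is DO. Its journal version (Dzemski and Okui 2024) studies a modified procedure that allows serial correlation, again with high-dimensional tools. That extension is not covered here.

Justifying simultaneous tests by marginal approximations with small relative error is an established strategy (Fan, Hall, and Yao 2007; Liu and Shao 2013). DO follow it for SNS, using the theorem of Jing, Shao, and Wang (2003), whose proof also treats a sum and its sum of squares together. Chernozhukov and Chetverikov (2026) obtain relative approximations over rectangles and polyhedra and apply them to tests of many groups of moment conditions. They allow growing dimension and reach sharper rates, but take high-dimensional CLTs as an input. Fang and Koike (2023) derive multivariate moderate deviations from Wasserstein bounds.

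Our Lemma 1 uses the method of Lindeberg (1922). Relative errors of the order that it yields were obtained for norms by Bentkus (1987) and Bentkus and Račkauskas (1990); see also Kuchibhotla, Mukherjee, and Banerjee (2021). Lemma 2(i) is a fixed-dimensional counterpart of the Gaussian shell inequalities in the last two papers. Bounding derivatives by a function that is stable under shifts is an idea used by Chernozhukov, Chetverikov, and Kato (2017). Our contribution is a form of these arguments that is short and applies directly to all three procedures.

Beyond elementary probability, the proof uses Bernstein's inequality and Prékopa's theorem. Both are stated where they are needed.

## 3. Setting

The data satisfy

$$y_{it}=x_{it}'\beta_{g_i^0,t}+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1}$$

The memberships $g_i^0\in\mathbb G=\{1,\dots,G\}$ and the coefficients $\beta_{g,t}$ are nonrandom, and $G\ge2$ is known. Estimators $\hat\beta_{g,t}$ and $\hat g_i$ are given. They may depend on the data in any way.

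Put $p=G-1$ and $L=\log N$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\lambda_1$ for the smallest eigenvalue and $\preceq$ for the positive semidefinite order. Throughout, $Z_W\sim\mathcal N(0,W)$ in $\mathbb R^p$, and $\tau>0$ satisfies $(T-1)\tau^2\sim\chi^2_{T-1}$ and is independent of $Z_W$. When $W$ is random, probabilities involving $(Z_W,\tau)$ are computed with the data held fixed and are written $P^*$.

## 4. Procedure

For $h\ne g$, DO's recentered difference of squared residuals simplifies to

$$\hat d_{it}(g,h)=-(y_{it}-x_{it}'\hat\beta_{g,t})\,x_{it}'(\hat\beta_{g,t}-\hat\beta_{h,t}). \tag{2}$$

With a bar denoting the time average, let $\hat D_i(g)\in\mathbb R^p$ have entries

$$\hat D_i(g,h)=\frac{\sum_t\hat d_{it}(g,h)}{\big(\sum_t(\hat d_{it}(g,h)-\bar{\hat d}_i(g,h))^2\big)^{1/2}}.$$

Let $\hat\Omega_i^*(g)$ be the sample correlation matrix of the vectors $(\hat d_{it}(g,h))_{h\ne g}$. For a tuning constant $\epsilon\ge0$, its regularized version is

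$$\hat\Omega_i(g)=\hat\Omega_i^*(g)+\big(\epsilon-\det\hat\Omega_i^*(g)\big)_+I_p.$$

Define $Q_W(z)=\min_{v\le0}(z-v)'W^{-1}(z-v)$. Suppressing $i$ and $g$, the three tests are as follows.

| Procedure | Statistic | Critical value |
|---|---|---|
| SNS | $\max_h\hat D(h)$ | $\sqrt{T/(T-1)}$ times the $1-\alpha/(pN)$ quantile of $t_{T-1}$ |
| MAX | $\max_h\hat D(h)$ | $\sqrt{T/(T-1)}$ times the $1-\alpha/N$ quantile of $\max_h(Z_{\hat\Omega})_h/\tau$ |
| QLR | $Q_{\hat\Omega}(\hat D)$ | the $1-\alpha/N$ quantile of $Q_{\hat\Omega}(Z_{\hat\Omega})/\tau^2$ |

DO write the last reference law as a mixture of scaled $F$-distributions. The two descriptions agree. The weights $k_j(W)$ of Kudo (1963) satisfy $P(Q_W(Z_W)>x)=\sum_{j=1}^pk_j(W)P(\chi_j^2>x)$ for $x\ge0$, and $\chi^2_j/\tau^2$ is distributed as $jF_{j,T-1}$.

The joint confidence set is

$$\widehat C_\alpha=\prod_{i=1}^N\Big(\{g:\text{the statistic for }(i,g)\text{ is at most its critical value}\}\cup\{\hat g_i\}\Big).$$

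An undefined statistic may be counted as a rejection.

## 5. Asymptotic results

### 5.1. Framework and assumptions

**Assumption 1.**

(i) The paths $(\beta_{g,t})_{t\le T}$, $g\in\mathbb G$, are distinct, and $\|\beta_{g,t}\|\le K_\beta$.

(ii) For each $i$, the pairs $(x_{it},u_{it})$ are independent over $t$. They satisfy $\mathbb E[u_{it}\mid x_{it}]=0$, $\mathbb Eu_{it}^2=\sigma_i^2>0$ and $\mathbb E[u_{it}^2/\sigma_i^2\mid x_{it}]\ge\underline\sigma^2>0$. The matrix $\mathbb Ex_{it}x_{it}'$ is nonsingular.

(iii) With probability at least $1-\xi$, we have $\max_gT^{-1}\sum_t\|\hat\beta_{g,t}-\beta_{g,t}\|^8\le\gamma^8$.

(iv) $2\le T\le N$, and the moment $B_4$ defined below is finite.

At the true coefficients and $g=g_i^0$, expression (2) becomes $d_{it}(h)=-u_{it}x_{it}'(\beta_{g_i^0,t}-\beta_{h,t})$. These variables are centered, and $\sum_t\mathbb Ed_{it}(h)^2\ge T\sigma_i^2\underline s^2$, where

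$$\underline s^2=\underline\sigma^2\min_i\min_{h\ne g_i^0}\frac1T\sum_t\lambda_1(\mathbb Ex_{it}x_{it}')\|\beta_{g_i^0,t}-\beta_{h,t}\|^2>0.$$

Let $\Omega_i$ be the correlation matrix of $(\sum_td_{it}(h))_{h\ne g_i^0}$. Define

$$w_{it}=\frac{\max\{|u_{it}|\|x_{it}\|,\ \|x_{it}\|^2\}}{\sigma_i\underline s},\qquad D_k^k=\max_i\frac1T\sum_t\mathbb Ew_{it}^k,\qquad B_k^k=\max_t\mathbb E\max_iw_{it}^k.$$

DO add the $k$th powers of the two terms instead of taking their maximum, which gives larger moments.

*Remark 1.* We correct the printed assumptions of DO in two places. Their proofs use both corrections, and their statements fail without either one. In the examples below, $N=T$ is even, $G=2$, $\beta_1=1$, $\beta_2=0$, $g_i^0=1$ and $\hat g_i=2$. Their Theorems 2–4 place no condition on $\hat g_i$. The $u_{it}/\sigma_i$ are independent random signs.

(a) DO state independence over time only for $u_{it}$, but apply results for independent summands to $d_{it}$. Take known coefficients, $\sigma_i=1$, $x_{i,2k-1}=u_{i,2k}$ and $x_{i,2k}=u_{i,2k-1}$. Every summand then occurs twice. Each unit rejects its true group with probability $N^{-1/2+o(1)}$, so coverage tends to zero.

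(b) Their moments contain $\|x_{it}\|^{2k}/\sigma_i$ where $\|x_{it}\|^{2k}/\sigma_i^k$ is needed. Take $x_{it}=1$, $\sigma_i=L^{-4}$ and $\hat\beta_g=\beta_g+L^{-3}T^{-1/2}$. The printed error bounds vanish, but $\hat D_1(1,2)=L+O_P(1)$, so coverage again tends to zero. If all $\sigma_i\ge1$, the printed moments dominate ours and this correction is unnecessary.

### 5.2. A common coverage bound

**Theorem 1.** *Let Assumption 1 hold and let $0<\alpha<1$. For SNS, put $\omega=1$. For MAX and QLR, suppose that $\lambda_1(\Omega_i)\ge1/\omega$ for all $i$ and some $\omega\ge1$. Let*

$$r=\omega D_3T^{-1/6}\sqrt L+\gamma D_2\sqrt{TL}+\omega^4B_4^4L^2/T+\xi. \tag{3}$$

*Then, for each of the three procedures,*

$$P\big((g_i^0)_{i\le N}\in\widehat C_\alpha\big)\ge1-\alpha-Cr.$$

*The constant $C$ depends only on $\alpha$, $G$, $K_\beta$ and, in the QLR case, on $\omega$.*

The bound holds for every $N$ and $T$ allowed by Assumption 1, and $C$ does not depend on $P$. Coverage is therefore asymptotically valid uniformly over any sequence of classes on which $\sup r\to0$, with $\omega$ fixed in the QLR case. Dependence between units is unrestricted. For SNS, the matrices $\Omega_i$ may be singular.

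### 5.3. The SNS, MAX and QLR procedures

**Corollary 1** (Theorems 2–4 of DO). *Under the conditions of Theorem 1, its conclusion holds with $r$ replaced by $e+\gamma D_2\sqrt{TL}+\xi$, where*

*(i) $e=T^{-1/6}D_3\sqrt L$ for SNS, provided that $T^{-5/24}B_4\sqrt L\le1$;*

*(ii) $e=\omega^2T^{-1/7}B_4L$ for MAX;*

*(iii) $e=T^{-1/7}B_4L$ for QLR.*

The bounds in DO consist of these terms and further nonnegative ones, including their $\epsilon_{1,N}$. Their theorems follow by taking suprema over the class of distributions.

Theorem 1 gives somewhat more. If $\omega$ and $B_4$ are bounded and $\gamma\sqrt{TL}+\xi\to0$, then $\log N=o(T^{1/3})$ suffices for all three procedures. DO require $\log N=o(T^{1/7})$ for MAX and QLR. Our proof also covers the case in which regularization keeps $\hat\Omega_i$ away from $\Omega_i$ in the limit.

# Appendix

## A. Proofs of main results

The two lemmas used below are stated and proved in Appendix B.

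**Proof of Theorem 1.** Constants $C,C_0,C_1,\dots$ depend only on the quantities listed in the theorem. We may assume that $r$ is below a small constant of the same kind, since otherwise the claim is trivial. Put

$$a=D_3T^{-1/6},\qquad \ell=\omega\sqrt L.$$

Since $|d_{it}(h)|\le2K_\beta\sigma_i\underline s\,w_{it}$, we have $1/(2K_\beta)\le D_2\le D_3\le B_4$. Hence

$$a\sqrt L\le a\ell\le r\le1,\qquad 1/N\le1/T\le Ca^6\le Cr. \tag{4}$$

In particular, $N$ may be taken large.

Fix a unit, set $g=g_i^0$, and drop both from the notation. Let $X_t$ and $\hat X_t$ be the vectors with entries $d_t(h)$ and $\hat d_t(g,h)$, each divided by $(\sum_s\mathbb Ed_s(h)^2)^{1/2}$. Put

$$S=\sum_tX_t,\quad M=\sum_tX_tX_t',\quad \hat S=\sum_t\hat X_t,\quad \hat\Sigma=\sum_t\hat X_t\hat X_t'-\hat S\hat S'/T.$$

The $X_t$ are independent and centered, with $\|X_t\|\le Cw_t/\sqrt T$ and $\mathbb EM=\Omega$. Moreover, $\hat D(h)=\hat S_h/\hat\Sigma_{hh}^{1/2}$, and $\hat\Omega^*$ is the correlation matrix of $\hat\Sigma$.

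Let $J_t=\mathbf 1\{w_t\le\sqrt T/\ell\}$, $Y_t=X_tJ_t$ and $\nu_t=\mathbb E(w_t/\sqrt T)^3$. Then

$$\sum_t\nu_t\le a^3,\qquad \mathbb E\big[\|X_t\|^j(1-J_t)\big]\le C\ell^{3-j}\nu_t\quad(j=1,2). \tag{5}$$

*Step 1: The exceptional event.* Let $\mathcal E$ be the event that the bound in Assumption 1(iii) holds and that, for every unit,

$$J_1=\dots=J_T=1,\qquad \sum_tw_t^2\le CTD_2^2,\qquad \|S\|\le C\sqrt L.$$

By Markov's inequality, the first condition fails for some unit with probability at most $B_4^4\ell^4/T$.

For the other two, we use Bernstein's inequality in the following form. If the $e_t$ are independent, $|e_t|\le b$ and $\sum_t\mathbb Ee_t^2\le v$, then $|\sum_t(e_t-\mathbb Ee_t)|\le C(\sqrt{vL}+bL)$ with probability at least $1-2N^{-2}$. Apply it to $w_t^2J_t$, with $b=T/L$ and $v=T^2D_2^2/L$. Apply it also to each coordinate of $Y_t$, with $b=C/\sqrt L$ and $v=1$, noting that $\sum_t\|\mathbb EY_t\|\le C\ell^2a^3\le C$. A union bound gives

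$$P(\mathcal E^c)\le\xi+B_4^4\ell^4/T+C/N\le Cr.$$

Let $b_t=\max_h\|\hat\beta_{h,t}-\beta_{h,t}\|$. On $\mathcal E$, we have $\sum_tb_t^2\le CT\gamma^2$ and $\max_tb_t\le CT^{1/8}\gamma\le C$. Thus (2) gives $\|\hat X_t-X_t\|\le Cb_tw_t/\sqrt T$. By the Cauchy–Schwarz and triangle inequalities,

$$\|\hat S-S\|\le C\gamma D_2\sqrt T,\qquad \|\hat S\|\le C\sqrt L,\qquad \|\hat\Sigma-M\|\le C\gamma T^{1/8}D_2^2+CL/T.$$

By (4), $\ell D_2T^{-3/8}\le a\ell\le1$ and $\ell L/T\le C\ell La^6\le Cr/\sqrt L$. Therefore, on $\mathcal E$,

$$\|\hat S-S\|+\ell\|\hat\Sigma-M\|\le Cr/\sqrt L. \tag{6}$$

*Step 2: A common form for the tests.* Let $\rho=(\epsilon-\det\Omega)_+$ and $V=\Omega+\rho I_p$.

For SNS and MAX, put $f(z)=\hat f(z)=\max\{0,z_1,\dots,z_p\}$, and let $\hat c$ be the critical value. For QLR, put $f=\sqrt{(1+\rho)Q_V}$ and $\hat f=\sqrt{(1+\rho)Q_{\hat\Omega}}$, and let $\hat c$ be the square root of $1+\rho$ times the critical value.

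In each case, $f$ is nonrandom, nonnegative, convex, positively homogeneous and $C$-Lipschitz, and $f(z)\ge z_1$. For QLR this holds because $f$ is the distance to the negative orthant in the norm $(z'\bar V^{-1}z)^{1/2}$, where $\bar V=V/(1+\rho)$ has unit diagonal and $\lambda_1(\bar V)\ge1/\omega$.

Let $W=\Omega$ for SNS and $W=\hat\Omega$ otherwise. Since $\alpha/N<1/2$, we have $\hat c>0$. The test rejects exactly when $\hat f(\hat D)>\hat c$, and

$$P^*\big(\hat f(Z_W)>\tau\hat c\big)\le\alpha/N. \tag{7}$$

This follows from the definition of the critical values, with a union bound over coordinates in the SNS case.

Put $\delta=a/\sqrt L$. Chebyshev's inequality for $\tau^2$ and (4) give $P(\tau>1+\delta)\le L/(Ta^2)\le Cr$. We can therefore choose $q=(1+C_0r)\alpha/N\le2/N$ such that

$$(q-q^2/2)\,P(\tau\le1+\delta)>\alpha/N. \tag{8}$$

By Lemma 2(i), $f(Z_\Omega)$ has no atoms in $(0,\infty)$. As $z_1\le f(z)\le C\|z\|$, there is a nonrandom $c$ with

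$$P(f(Z_\Omega)>c)=q,\qquad \sqrt L\le c\le C\sqrt L.$$

*Step 3: Removing the random critical value.* We claim that, on $\mathcal E$, rejection implies

$$f(S)+C_1\ell\|M-\Omega\|>c':=c-C_2r/\sqrt L. \tag{9}$$

Put $\Delta=\|\hat\Sigma-\Omega\|$. By (6) and $a\le r/\sqrt L$, it suffices to show that

$$f(\hat S)+C\ell\Delta>c-Ca. \tag{10}$$

If $\omega\Delta$ exceeds a fixed small constant, (10) is immediate, because $f\ge0$ and $c\le C\sqrt L$.

Otherwise the statistic is well defined and $\|\hat\Omega^*-\Omega\|\le C\Delta$. The determinant is Lipschitz on correlation matrices, so also $\|\hat\Omega-V\|\le C\Delta$. For MAX and QLR we have $V\succeq\Omega\succeq I_p/\omega$. Hence $\theta^{-2}V\preceq\hat\Omega\preceq\theta^2V$ with $\theta=1+\delta+C\omega\Delta$. In all three cases, then,

$$\theta^2W\succeq\Omega,\qquad f/\theta\le\hat f\le\theta f.$$

Suppose that $\hat c\le c/\theta^3$. Lemma 2(ii) and (8) would give

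$$P^*\big(\hat f(Z_W)>\tau\hat c\big)\ge P^*\big(f(\theta Z_W)>c\big)\,P(\tau\le1+\delta)>\alpha/N,$$

contradicting (7). So $\hat c>c/\theta^3$, and rejection implies

$$f(\hat D)>c/\theta^4\ge c-4c(\theta-1)\ge c-C(a+\ell\Delta).$$

Since $\|\hat D-\hat S\|\le C\Delta\|\hat S\|\le C\ell\Delta$, this proves (10).

*Step 4: The probability of (9).* Let $q'=P(f(Z_\Omega)>c')$. Apply Lemma 2(i) with $\mu=C\sqrt L$, first at $c$ and then at $c'\ge c/2$. This gives

$$q\le q'\le(1+Cr)q,\qquad P\big(|f(Z_\Omega)-c'|<s\big)\le Cq\sqrt L\,s\,e^{C\sqrt Ls}\quad(s>0). \tag{11}$$

In $\mathbb R^{p+p^2}$, define

$$\eta_t=(Y_t,R_t),\qquad R_t=\ell(Y_tY_t'-\mathbb EX_tX_t'),\qquad \zeta_t=(Z_t,0),$$

where the $Z_t\sim\mathcal N(0,\mathbb EX_tX_t')$ are independent. Let $F(z,R)=(f(z)+C_1\|R\|-c')/C_3$, with $C_3$ chosen so that $F$ is 1-Lipschitz. On $\mathcal E$, inequality (9) says that $F(\sum_t\eta_t)>0$. By (11), condition (12) of Lemma 1 holds with $A=Cq\sqrt L$ and $\mu=C\sqrt L$, and $a\mu\le C$.

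It remains to check the moments. Put $v_t=w_tJ_t/\sqrt T+\nu_t^{1/3}$. Then

$$v_t\le2/\ell,\qquad \mathbb Ev_t^3\le8\nu_t,\qquad \|Y_t\|\le Cv_t,\qquad \|R_t\|\le C\ell v_t^2\le Cv_t.$$

Together with (5), these bounds give

$$\|\mathbb E\eta_t-\mathbb E\zeta_t\|\le C\ell^2\nu_t,$$

$$\|\mathbb E\eta_t\eta_t'-\mathbb E\zeta_t\zeta_t'\|\le C\ell\nu_t+\mathbb E\big[2\|Y_t\|\|R_t\|+\|R_t\|^2\big]\le C\ell\nu_t.$$

Also, $\mu\|\eta_t\|\le C$, and the coordinates of $Z_t$ have standard deviations at most $C\nu_t^{1/3}\le C/\mu$. Hence

$$\mathbb E\big[\|\eta_t\|^3e^{\mu\|\eta_t\|}+\|\zeta_t\|^3e^{\mu\|\zeta_t\|}\big]\le C\nu_t.$$

Since $a\ell\le1$, the numbers $\pi_t$ in Lemma 1 satisfy $\sum_t\pi_t\le C\sum_t\nu_t/a^3\le C$. The lemma yields

$$P\big(\mathcal E\cap\{\text{unit }i\text{ rejects }g_i^0\}\big)\le q'+Cq\,a\sqrt L\le(1+Cr)\alpha/N.$$

Sum over $i$ and add $P(\mathcal E^c)$. ∎

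**Proof of Corollary 1.** In case (i), $B_4^4L^2/T\le T^{-1/6}\le Ce$, because $D_3\ge1/(2K_\beta)$ and $L\ge\log2$.

In cases (ii) and (iii), put $e_0=\omega T^{-1/7}B_4L\le Ce$. We may assume that $e_0\le1$. The first term of (3) is at most $Ce_0$, and the third is at most $Ce_0^4\le Ce_0$. ∎

## B. Lemmas

**Lemma 1** (Weighted replacement). *Let $(\eta_t)_{t\le T}$ and $(\zeta_t)_{t\le T}$ be two sequences of independent random vectors in $\mathbb R^m$. For $a,\mu>0$, put*

$$\pi_t=\frac{\|\mathbb E\eta_t-\mathbb E\zeta_t\|}{a}+\frac{\|\mathbb E\eta_t\eta_t'-\mathbb E\zeta_t\zeta_t'\|}{a^2}+\frac{\mathbb E\big[\|\eta_t\|^3e^{\mu\|\eta_t\|}+\|\zeta_t\|^3e^{\mu\|\zeta_t\|}\big]}{a^3}.$$

*Suppose that $a\mu\le K$ and $\sum_t\pi_t\le K$. Let $F:\mathbb R^m\to\mathbb R$ be 1-Lipschitz, with*

$$P\Big(\big|F\big(\textstyle\sum_t\zeta_t\big)\big|<s\Big)\le Ase^{\mu s}\quad\text{for all }s>0. \tag{12}$$

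*Then, for a constant $C$ depending only on $m$ and $K$,*

$$\Big|P\Big(F\big(\textstyle\sum_t\eta_t\big)>0\Big)-P\Big(F\big(\textstyle\sum_t\zeta_t\big)>0\Big)\Big|\le CAa.$$

*Proof.* By rescaling, assume that $a=1$. Define

$$\Lambda(s)=(1+s)^3e^{\mu s},\qquad \psi(y)=1/\Lambda(|F(y)|).$$

The function $\Lambda$ is increasing and satisfies $\Lambda(s+s')\le\Lambda(s)\Lambda(s')$. Hence

$$\psi(y)/\Lambda(\|u\|)\le\psi(y+u)\le\Lambda(\|u\|)\psi(y). \tag{13}$$

Let $\phi$ be either $\psi$ or $\mathbf 1\{F>0\}$. In both cases,

$$|\phi(y+u)-\phi(y)|\le\Lambda(\|u\|)\psi(y). \tag{14}$$

For $\psi$ this follows from (13). The indicator can change only if $|F(y)|\le\|u\|$, and then the right-hand side is at least one.

Let a bar denote convolution with a fixed smooth probability density $\kappa$ supported in the unit ball. Integrate $\phi(y-u)-\phi(y)$ against $\kappa$ and against its derivatives, which have integral zero. By (13) and (14),

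$$|\bar\phi-\phi|+\sum_{j=1}^3\|\nabla^j\bar\phi\|\le C\psi,\qquad \psi/C\le\bar\psi\le C\psi. \tag{15}$$

It follows that, for all $y$ and $u$,

$$\big|\bar\phi(y+u)-\bar\phi(y)-u'\nabla\bar\phi(y)-\tfrac12u'\nabla^2\bar\phi(y)u\big|\le C\|u\|^3e^{\mu\|u\|}\psi(y).$$

For $\|u\|\le1$, this is Taylor's theorem with (13) and (15). For $\|u\|>1$, (14) gives $|\bar\phi(y+u)-\bar\phi(y)|\le\Lambda(\|u\|)\bar\psi(y)$, and (15) bounds the two derivative terms.

Taking expectations,

$$|\mathbb E\bar\phi(y+\eta_t)-\mathbb E\bar\phi(y+\zeta_t)|\le C\pi_t\psi(y)\le C\pi_t\,\mathbb E\bar\psi(y+\zeta_t).$$

The last step uses (13), (15) and $P(\|\zeta_t\|^3\le2K)\ge1/2$.

Take the two sequences independent of each other, and put $H_t=\sum_{j\le t}\eta_j+\sum_{j>t}\zeta_j$. Conditioning on all summands but the $t$th gives

$$|\mathbb E\bar\phi(H_t)-\mathbb E\bar\phi(H_{t-1})|\le C\pi_t\,\mathbb E\bar\psi(H_{t-1}). \tag{16}$$

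With $\phi=\psi$, iterating (16) shows that $\mathbb E\bar\psi(H_t)\le e^{CK}\mathbb E\bar\psi(H_0)$ for every $t$. With $\phi=\mathbf 1\{F>0\}$, summing (16) and using (15) at both ends then gives

$$|P(F(H_T)>0)-P(F(H_0)>0)|\le C\,\mathbb E\psi(H_0).$$

Finally, $\Lambda'\le(3+K)\Lambda$, so (12) yields

$$\mathbb E\psi(H_0)=\int_0^\infty P(|F(H_0)|<s)\frac{\Lambda'(s)}{\Lambda(s)^2}\,ds\le(3+K)A\int_0^\infty\frac{s\,ds}{(1+s)^3}\le CA.\qquad∎$$

**Lemma 2** (Gaussian tails). *Let $f:\mathbb R^p\to[0,\infty)$ be convex and positively homogeneous. Let $\Omega$ be a possibly singular covariance matrix, let $c>0$, and suppose that $q=P(f(Z_\Omega)>c)>0$.*

*(i) If $\mu c\ge8\log(2^p/q)$, then $P(|f(Z_\Omega)-c|<s)\le2q\mu se^{\mu s}$ for all $s>0$.*

*(ii) If $W\succeq\Omega$, then $P(f(Z_W)>c)\ge q-q^2/2$.*

*Proof.* Write $Z_\Omega=\Omega^{1/2}U$ with $U\sim\mathcal N(0,I_p)$.

(i) For $s>c/8$ the bound exceeds one, so assume that $v=2s/c\le1/4$. Put

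$$\varphi(x)=\mathbb E\big[e^{x\|U\|^2}\mid f(Z_\Omega)>c\big].$$

Then $\varphi(1/4)\le2^{p/2}/q\le e^{\mu c/8}$. By Jensen's inequality,

$$1/\varphi(-v)\le\varphi(v)\le\varphi(1/4)^{4v}\le e^{\mu s}.$$

For $\theta>0$, homogeneity and the substitution $u\mapsto\theta u$ in the Gaussian integral give

$$P(f(Z_\Omega)>\theta c)=q\,\theta^p\varphi\big((1-\theta^2)/2\big).$$

For $\theta=1\pm s/c$ we have $|1-\theta^2|/2\le v$. Thus $P(f(Z_\Omega)>c-s)\le qe^{\mu s}$ and $P(f(Z_\Omega)>c+s)\ge qe^{-\mu s}$. The difference is at most $2q\mu se^{\mu s}$.

(ii) Put $q(y)=P(f(Z_\Omega+y)>c)$. Prékopa's (1973) theorem states that integrating a log-concave function over some of its variables gives a log-concave function of the others. Applied to

$$(u,y)\mapsto\mathbf 1\{f(\Omega^{1/2}u+y)\le c\}\,e^{-\|u\|^2/2},$$

it gives $(1-q(y))(1-q(-y))\le(1-q)^2$. Hence $q(y)+q(-y)\ge2q-q^2$. Averaging over $y\sim\mathcal N(0,W-\Omega)$ proves the claim. ∎
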